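# Fast Consensus for the Undecided State Dynamics with Many Partially Stubborn Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Undecided State Dynamics* (USD), an agent that meets a different opinion becomes undecided, and an undecided agent adopts the opinion it meets. We study the USD in the population model with $n$ agents and $k$ opinions that may all behave differently. An agent with Opinion $i$ resists Opinion $j$ with probability $p_{ij}$, and an undecided agent accepts Opinion $i$ with probability $r_i$. We assume only that $p_{ij}\le 1-\gamma$ and $r_i\ge\gamma$ for a constant $\gamma>0$.

Our main result is that, from every configuration with a decided agent, the agents reach consensus within $O(\min\{k,\sqrt n\}\cdot n\log n)$ interactions with high probability. This worst-case bound is optimal for $k\le n^{1/2-\Omega(1)}$. For large $k$ it improves the best known bound even without stubbornness. For fixed $k$ and fixed parameters, we also show that the winner is predetermined for all but a polynomially small fraction of the initial configurations. With three opinions, there can be infinitely many phase transitions along a single line of initial configurations.

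## 1 Introduction

We study consensus among $n$ anonymous agents that interact in uniformly random pairs. Each agent holds one of $k$ opinions or is undecided, and the agents have to agree on one opinion. The undecided state dynamics does this with two rules: disagreement makes an agent undecided, and undecided agents copy what they see.

The classical protocol treats all opinions alike. Competing rumors, technologies or molecular species are rarely that symmetric. Berenbrink, Biermeier and Hahn [4] therefore introduced *stubborn* agents. They consider two opinions, where an agent with Opinion 1 ignores a disagreement with probability $p$. They show that the weighted bias $x_1-(1-p)x_2$ governs the outcome, where $x_i$ is the support of Opinion $i$. They ask how the model and its phase transition extend to more opinions, and what happens if the opinions are adopted with different probabilities.

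With more opinions, it is not clear that consensus is still fast. Stubbornness can be cyclic, as in rock-paper-scissors, so the opinions need not have any ranking by strength. In fact, the mean-field equation of the process can contain a copy of any replicator equation (see Section 6). The known analyses follow the lead of the largest opinion or a similar explicit potential, and these quantities can now oscillate.

**Our Contribution.** We allow a separate stubbornness for every ordered pair of opinions and a separate adoption probability for every opinion. We require the former to be bounded away from 1 and the latter to be bounded away from 0.

We prove that every such process converges within $O(\min\{k,\sqrt n\}\cdot n\log n)$ interactions, from every configuration with a decided agent. For $k\le n^{1/2-\Omega(1)}$, the classical USD already needs this long. In that range, no such pattern of stubbornness increases the worst-case convergence time by more than a constant factor. The proof does not identify a leading opinion. It shows that the probability of continued disagreement decays exponentially, using a monotonicity property of the time-reversed process.

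For fixed $k$ and fixed parameters we also describe the phase transition. From almost every configuration, the winner is given by the basins of attraction of a Lotka–Volterra equation. An example with three opinions shows that these basins cannot in general be described by finitely many polynomial inequalities. In particular, no weighted bias describes them.

### 1.1 Related Work

**Undecided State Dynamics.** Angluin et al. [2] prove that the USD with two opinions converges in $O(n\log n)$ interactions. Condon et al. [5] sharpen the bias that the majority needs in order to win. Becchetti et al. [3] study many opinions in the gossip model.

In the population model, Amir et al. [1] prove the bound $O(kn\log n)$ for $k=O(\sqrt n/\log^2 n)$. Cooper et al. [6] prove $O(n^{3/2}\log^3 n)$ for all $k$. El-Hayek et al. [9] give a lower bound of $\Omega(kn\log n)$ for $k\le n^{1/2-\Omega(1)}$, in the variant where both agents update. These results concern symmetric opinions. In that special case, our theorem removes the restriction on $k$ in [1] and improves the bound of [6] by a factor of $\log^2 n$.

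**Biased Opinions.** For two opinions with linear support, the bound in [4] is $O(n\log n)$ away from the threshold and $O(n\log^2 n)$ near it. For constant $p<1$, our theorem gives $O(n\log n)$ in both cases. Függer et al. [10] study majority thresholds for two competing species in a population of varying size.

Czyzowicz et al. [7] allow an arbitrary fixed matrix of conversion probabilities, but no undecided state. They prove convergence in polynomial time, using a potential that is a weighted sum of the $\log x_i$. Their class contains the voter model, which needs $\Theta(n^2)$ interactions.

**Competitive Systems.** Our proof draws on ideas from deterministic population dynamics. Measuring volume with the density $\prod_i 1/x_i$ is classical for replicator and Lotka–Volterra equations [13]. The monotonicity of competitive systems in reversed time underlies Hirsch's theory of carrying simplices [12]. For three species that each resist invasion, van den Driessche and Zeeman [8] rule out periodic orbits. Taking differences of a monotone Markov semigroup is the idea behind Siegmund duality [15]. These results give no time bound for a finite population, which may start exactly on an equilibrium or cycle of the mean-field equation.

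## 2 Problem Definition & Main Result

There are $n$ agents with states in $\{1,\dots,k,\bot\}$, where $2\le k\le n$. Each interaction draws an *initiator* and a *responder* independently and uniformly at random. Only the initiator changes its state.

**Undecided State Dynamics with Many Stubborn Opinions.** There are two kinds of transitions.

- *Conflict.* An initiator with Opinion $i$ that meets Opinion $j\ne i$ keeps its opinion with probability $p_{ij}$. Otherwise it becomes undecided, and we call the transition an $(i,j)$-conflict.
- *Adoption.* An undecided initiator that meets Opinion $i$ adopts it with probability $r_i$.

Let $Q=(q_{ij})$, where $q_{ij}=1-p_{ij}$ for $i\neq j$ and $q_{ii}=0$. The parameters are *$\gamma$-regular* if $q_{ij}\ge\gamma$ for all $i\ne j$ and $r_i\ge\gamma$ for all $i$. The process of [4] has $k=2$, $p_{12}=p$, $p_{21}=0$ and $r_1=r_2=1$.

For $x\in\mathbb N_0^k$ let $s=s(x)=\sum_i x_i$ and $u=n-s$. Let $\mathcal X=\{x: s(x)\le n\}$. A *configuration* is a nonzero $x\in\mathcal X$, where $x_i$ is the support of Opinion $i$. The zero vector cannot be reached from a configuration. The *convergence time* $T$ is the number of interactions until all agents hold the same opinion.

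Logarithms are natural, $e_i$ is the $i$-th unit vector, and $n$ is sufficiently large. A statement holds *with high probability* (w.h.p.) if it holds with probability at least $1-n^{-c}$ for any prescribed constant $c$. Hidden constants may depend on $\gamma$ and $c$. They depend on $k$ and the parameters only where these are declared fixed.

**Continuous Time.** We let interactions occur at the points of a Poisson process of rate $n$, and write $X(t)$ for the configuration at time $t$. For $t\ge1$, w.h.p. there are between $nt/2$ and $2nt$ interactions up to time $t$. Define

$$b_i(x)=\frac{r_iu}{n},\qquad d_i(x)=\sum_j\frac{q_{ij}x_j}{n},\qquad d_i^*(x)=\sum_j\frac{q_{ji}x_j}{n},\qquad \rho(x)=\sum_j\frac{r_jx_j}{n}.$$

These numbers lie in $[0,1]$, and $d_i$ does not depend on $x_i$. The process moves from $x$ to $x+e_i$ at rate $x_ib_i$ and to $x-e_i$ at rate $x_id_i$. We denote its generator by $\mathcal L$. The total rates of adoptions and conflicts are $B=\sum_i x_ib_i$ and $D=\sum_i x_id_i$. Since $q_{ii}=0$,

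$$D(x-e_i)=D(x)-d_i(x)-d_i^*(x).\tag{1}$$

### 2.1 Results

**Theorem 1.** *Let $\gamma\in(0,1]$ be a constant. For every $2\le k\le n$, all $\gamma$-regular parameters and every initial configuration, w.h.p.*

$$T=O\big(\min\{k,\sqrt n\}\cdot n\log n\big).$$

Both $k$ and the parameters may depend on $n$. Since the bound is uniform over initial configurations, it also holds in expectation. Proposition 11 gives a matching lower bound for $k\le n^{1/2-\Omega(1)}$.

Complete stubbornness has to be excluded. Let $p_{12}=1$, $r_1=r_2=1$ and $x=(1,n-1)$. Opinion 1 cannot disappear. While $x_1=1$ and $x_2\ge n/2$, undecided agents appear at rate at most 1, and each adoption goes to Opinion 1 with probability $O(1/n)$. So $T=\Omega(n^2)$ with constant probability.

To describe the winner, write $\sigma=\sum_i\xi_i$ and let $\Delta=\{\xi\in\mathbb R^k_{\ge0}:\sigma\le1\}$. The mean-field equation on $\Delta$ is

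$$\dot\xi_i=\xi_i\big(r_i(1-\sigma)-(Q\xi)_i\big).\tag{2}$$

The *basin* $\mathcal B_i$ is the set of points whose solution converges to $e_i$.

**Theorem 2.** *Fix $k$ and $\gamma$-regular parameters, independently of $n$.*

1. *Each $\mathcal B_i$ is open in $\Delta$. If $X(0)/n$ converges to a point of $\mathcal B_i$, then Opinion $i$ wins w.h.p.*
2. *For all but an $n^{-\Omega(1)}$ fraction of the configurations $x$, there is an $i$ such that $x/n\in\mathcal B_i$ and Opinion $i$ wins from $x$ w.h.p.*
3. *If all $r_i$ are equal, then whether a point $\xi\neq0$ lies in $\mathcal B_i$ depends only on $\xi/\sigma$.*

Statement 3 extends the observation in [4] that the threshold does not depend on the number of undecided agents. Two other findings of [4] do not extend: that the threshold is linear, and that additional support never hurts an opinion.

**Theorem 3.** *Let $k=3$, $r_1=r_2=r_3=1$, $p_{12}=p_{23}=p_{31}=0$ and $p_{21}=p_{32}=p_{13}=1/2$. There are constants $1/3>z_1>z_2>\dots>0$ such that*

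$$\big(\tfrac13+2z_\ell,\ \tfrac13-z_\ell,\ \tfrac13-z_\ell\big)\in\mathcal B_i\qquad\text{whenever }\ell\equiv i \pmod 3 .$$

Each basin meets this line in infinitely many components, so no basin is semialgebraic. Moreover, moving agents from both rivals to Opinion 1 can turn a high-probability win into a high-probability loss.

**Main Idea of the Analysis.** The difficult part is to show that some opinion becomes dominant. The intuition is geometric. Consider a hypersurface on which no two points are ordered coordinatewise. The flow of (2) preserves this property, and the property bounds the area of the surface. In logarithmic coordinates, however, conflicts make the area grow exponentially. So only an exponentially small part of the surface can keep having conflicts.

We turn this into an exact statement about the Markov chain. We attach a weight $Z_i(t)$ to each opinion, which depends on the history of the process. The total weight grows exponentially on almost every trajectory on which no opinion dominates. Its expectation is bounded in terms of the increments of a monotone function with values in $[0,1]$, and these increments telescope. Starting from a single configuration costs a factor $n^{O(k)}$. Markov's inequality then shows that some opinion dominates after time $O(k\log n)$.

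**Outline of the paper.** Section 3 shows that a dominant opinion wins. Section 4 reduces the number of opinions to $O(\sqrt n)$. Section 5 contains the weight argument and proves Theorem 1. Section 6 proves Theorems 2 and 3, and Section 7 concludes. Appendix A states two standard tools. Appendix B bounds the number of undecided agents and proves the lower bound.

## 3 Cases in which one opinion dominates

Throughout the paper we use the constants

$$\delta=\frac{\gamma}{12},\qquad\lambda=\frac2\gamma,\qquad\eta=\frac{\gamma\delta}{8\lambda},\qquad\varepsilon=\frac{\eta\,\delta^{\lambda}}{4}.$$

The next proof adapts the potential $x_2/x_1$ of [4]. The exponent $\lambda$ compensates for unequal adoption probabilities.

**Lemma 4.** *If initially $s\ge2\delta n$ and $s-x_i\le2\varepsilon n$, then w.h.p. Opinion $i$ wins within time $O(\log n)$.*

*Proof.* Let $v=s-x_i$ and $\Psi=(v/n)(n/x_i)^\lambda$. Let $R$ be the region where $s\ge\delta n$ and $v\le\eta n$. In $R$ we have $x_i\ge\delta n/2$.

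The count $v$ increases at rate at most $vu/n$ and decreases at rate at least $\gamma vx_i/n$. The count $x_i$ increases at rate at least $\gamma x_iu/n$ and decreases at rate at most $x_iv/n$. An increase of $x_i$ multiplies $\Psi$ by at most $1-\lambda/(2x_i)$, and a decrease multiplies it by at most $1+2\lambda/x_i$. Hence, in $R$,

$$\mathcal L\Psi\le\frac{\Psi}{n}\Big(u-\gamma x_i-\frac{\lambda\gamma u}{2}+2\lambda v\Big)=\frac\Psi n(2\lambda v-\gamma x_i)\le-\frac{\gamma\delta}{4}\Psi.\tag{3}$$

Initially $x_i\ge\delta n$, so $\Psi\le\eta/2$. In $R$, the jumps of $\Psi$ are $O(1/n)$ and occur at rate at most $n$. By Lemma 8, w.h.p. the process $\Psi$, stopped on leaving $R$, stays below $\eta$ for time $O(\log n)$. Since $v/n\le\Psi$, the condition $v\le\eta n$ is not violated. By Lemma 10, w.h.p. neither is the condition $s\ge\delta n$.

If $v\ge1$, then $\Psi\ge1/n$. By (3), the probability of staying in $R$ with $v\ge1$ until time $t$ is at most $ne^{-\gamma\delta t/4}$. So w.h.p. $v=0$ and $x_i\ge\delta n$ after time $O(\log n)$. From then on, each undecided agent adopts Opinion $i$ at rate at least $\gamma\delta$. A union bound over the agents completes the proof. ∎

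## 4 Cases in which many opinions are present

Let $K(x)$ be the number of opinions with positive support. We show that $K$ quickly falls to $O(\sqrt n)$. The proof bounds the sum of the per-capita growth rates from above and from below.

**Lemma 5.** *From every configuration, w.h.p. $K\le8\sqrt{n/\gamma}$ after time $O(\sqrt n\log n)$.*

*Proof.* Discard the opinions without support and suppose that $k>8\sqrt{n/\gamma}$ remain. Define

$$G(x)=\sum_{i:x_i>0}(b_i-d_i),\qquad H(x)=\sum_{i:x_i>0}\frac{d_i}{x_i}.$$

We claim that, for all $t$,

$$\mathbb E\exp\Big(\int_0^t(G-2)\Big)\le(2n)^k\qquad\text{and}\qquad\mathbb E\exp\Big(\int_0^t\Big(\frac H4-\frac G2\Big)\Big)\le(4n)^k,\tag{4}$$

where the integrands are evaluated along the process.

For the first bound, let $\pi(x)=n^{k-K(x)}$ and let $\mathcal L^{\mathsf T}$ be the transpose of $\mathcal L$. Counting the transitions into and out of $x$ gives

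$$\frac{(\mathcal L^{\mathsf T}\pi)(x)}{\pi(x)}\le\sum_{i:x_i>0}\Big((x_i+1)d_i+(x_i-1)\frac{r_i(u+1)}n\Big)+\sum_{i:x_i=0}\frac{d_i}n-B-D\le-G+\rho+\frac kn\le2-G.$$

The function $\mu(t,x)=\mathbb E\big[\exp(\int_0^t(G-2))\,\mathbf 1\{X(t)=x\}\big]$ satisfies $\dot\mu=\mathcal L^{\mathsf T}\mu+(G-2)\mu$ and $\mu(0,\cdot)\le\pi$. Lemma 9 gives $\mu(t,\cdot)\le\pi$. The first bound follows because $\sum_x\pi(x)\le(2n)^k$.

For the second bound, let $\varphi(0)=1/4$, $\varphi(1)=1$ and $\varphi(a+1)=(1+\frac1{2a})\varphi(a)$ for $a\ge1$. Then $F(x)=\prod_i\varphi(x_i)$ lies between $4^{-k}$ and $n^k$. For every $a\geq1$,

$$a\Big(\frac{\varphi(a+1)}{\varphi(a)}-1\Big)=\frac12,\qquad a\Big(\frac{\varphi(a-1)}{\varphi(a)}-1\Big)\le-\frac12-\frac1{4a}.$$

Thus $\mathcal LF/F\le G/2-H/4$. The second bound follows because $F(X(t))\exp(-\int_0^t\mathcal LF/F)$ is a martingale.

By Markov's inequality, with probability at least $1-2(4n)^{-k}$ both integrals in (4) are at most $2k\log(4n)$. Adding the first integral to twice the second gives

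$$\frac12\int_0^tH\le2t+6k\log(4n).\tag{5}$$

By the Cauchy–Schwarz inequality,

$$H\ge\frac\gamma n\sum_{i:x_i>0}\Big(\frac s{x_i}-1\Big)\ge\frac{\gamma K(K-1)}n.$$

Suppose $K(X(t))\ge k/2$. As $K$ never increases, the left side of (5) is at least $\gamma k^2t/(16n)$. Since $2\le\gamma k^2/(32n)$, this forces $t\le192\,n\log(4n)/(\gamma k)$.

So w.h.p. the number of opinions halves within time $200\,n\log(4n)/(\gamma k)$. We repeat the argument until at most $8\sqrt{n/\gamma}$ opinions remain. There are $O(\log n)$ repetitions, and their durations are bounded by a geometric series with sum $O(\sqrt n\log n)$. ∎

## 5 Cases in which no opinion dominates

A configuration is *contested* if $s-\max_ix_i\ge\varepsilon n$. In a contested configuration,

$$\rho\ge\gamma\varepsilon\qquad\text{and}\qquad d_i\ge\gamma\varepsilon\ \text{ for all } i.\tag{6}$$

Let $\tau$ be the first time at which $X(t)$ is not contested. In this section we bound $\tau$.

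We need a cutoff that discounts very small opinions. Let $L=n^{1/5}$ and $\chi(a)=\min\{1,\log(1+a/L)/\log L\}$. Then $\chi(a)=1$ for $a\ge L^2$, and for $a\ge1$,

$$\frac{\chi(a)}a\le\frac1{\max\{a,L\}},\qquad0\le\chi(a)-\chi(a-1)\le\frac1{\max\{a,L\}\log L}.\tag{7}$$

We now define the weights. Let $Z_i(0)=X_i(0)/n$ and $|Z|=\sum_iZ_i$. While the configuration is $x$, the weights evolve by

$$\dot Z_i=(d_i+d_i^*-\rho)Z_i+\frac{r_ix_i}n|Z|.\tag{8}$$

An adoption leaves the weights unchanged. A $(j,l)$-conflict changes two of them:

$$Z_j\leftarrow Z_j-\frac{Z_j}{x_j},\qquad Z_l\leftarrow Z_l-\frac{Z_l}{x_l}+\gamma\,\chi(x_j)\frac{Z_j}{x_j}.\tag{9}$$

The right-hand sides use the values just before the conflict.

The weights stay nonnegative, and $Z_i=0$ whenever $X_i=0$. The total weight never increases at a jump. Between jumps, its derivative is $\sum_i(d_i+d_i^*)Z_i\le2|Z|$. Therefore

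$$|Z(t')|\le|Z(t)|+2\int_t^{t'}|Z|\qquad\text{for }t\le t'.\tag{10}$$

The next lemma is the core of the proof. We allow a random initial configuration, which we need in Section 6.

**Lemma 6.** *Suppose $\Pr[X(0)=x]\le An^{-k}$ for every $x$. Then, for all $t\geq0$,*

$$\mathbb E|Z(t)|\le\frac A\gamma\,(2k\log n)^k\,e^{t/\log n}.$$

*Proof.* *Step 1: a linear inequality for the expected weights.* Let $\mu_i(t,x)=\mathbb E[Z_i(t)\mathbf 1\{X(t)=x\}]$. We regard $\mu$ as a vector indexed by the pairs $(i,x)$ with $x\in\mathcal X$ and $x_i\ge1$. Define the linear operator $\mathcal A$ by

$$\begin{aligned}(\mathcal A\mu)_i(x)={}&\sum_{j\ne i}(x_j+1)\,d_j(x-e_i)\,\mu_i(x+e_j)+x_id_i(x)\,\mu_i(x+e_i)\\&+\sum_{j\ne i}\frac{r_i}{r_j}\,\frac{q_{ji}x_i}n\,\mu_j(x+e_j)\\&+\sum_{j:x_j\ge2}(x_j-1)\,b_j(x-e_j)\,\mu_i(x-e_j)\\&+\frac{r_ix_i}n\sum_j\mu_j(x)-\big(D(x-e_i)+B(x)+\rho(x)\big)\mu_i(x),\end{aligned}\tag{11}$$

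where entries outside the index set are zero. The off-diagonal entries of $\mathcal A$ are nonnegative.

We claim that $\dot\mu\le\mathcal A\mu$. A $(j,l)$-conflict leads from $x+e_j$ to $x$ at rate $q_{jl}(x_j+1)x_l/n$. It multiplies $Z_i$ by $x_i/(x_i+1)$ if $j=i$, by $1-1/x_i$ if $l=i$, and by 1 otherwise. Summing over $j$ and $l$ gives the first line of (11). The last term of (9) gives the second line, with $\gamma\chi(x_j+1)$ in place of $r_i/r_j$. This factor is at most $\gamma\le r_i/r_j$. The third line counts adoptions that lead to $x$. The fourth line combines (8) with the rate $B+D$ of leaving $x$, using (1).

*Step 2: the reversed chain.* Let $M=k\log n$ and $\hat x_j=\max\{x_j,1/M\}$. For $x\in\mathcal X$ put

$$\alpha_j(x)=\hat x_j\,d_j(x),\qquad\beta_j(x)=x_j\,b_j(x).$$

Consider a chain $Y$ that moves from $x$ to $x+e_j$ at rate $\alpha_j(x)$ and to $x-e_j$ at rate $\beta_j(x)$. It stops when $s=n+1$. In this chain, conflicts add agents and adoptions remove them.

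Let $f(t,x)=\mathbb E[s(Y(t))\mid Y(0)=x]/(n+1)$. Then $0\le f\le1$, and $f=1$ where $s=n+1$. Define $g_i(t,x)=f(t,x)-f(t,x-e_i)$ for $x_i\ge1$, and $g_i=0$ for $x_i=0$. We omit $t$ from now on. For $x\in\mathcal X$, the backward equation is

$$\dot f(x)=\sum_j\alpha_j(x)g_j(x+e_j)-\sum_j\beta_j(x)g_j(x).$$

We subtract the same equation at $x-e_i$. For $j\ne i$ we use the identities

$$\begin{aligned}g_j(x+e_j)-g_j(x+e_j-e_i)&=g_i(x+e_j)-g_i(x),&\alpha_j(x)-\alpha_j(x-e_i)&=\hat x_jq_{ji}/n,\\g_j(x-e_i)-g_j(x)&=g_i(x-e_j)-g_i(x),&\beta_j(x-e_i)-\beta_j(x)&=r_jx_j/n.\end{aligned}$$

The second row is needed only for $x_j\ge1$. For $x\in\mathcal X$ with $x_i\ge1$ we obtain

$$\begin{aligned}\dot g_i(x)={}&\sum_{j\ne i}\alpha_j(x-e_i)\,g_i(x+e_j)+\alpha_i(x)\,g_i(x+e_i)\\&+\sum_{j\ne i}\frac{\hat x_jq_{ji}}n\,g_j(x+e_j)\\&+\sum_{j:x_j\ge1}\beta_j(x-e_i)\,g_i(x-e_j)\\&+\sum_{j}\frac{r_jx_j}n\,g_j(x)-\Big(\sum_j\alpha_j(x-e_i)+B(x)+\rho(x)\Big)g_i(x).\end{aligned}\tag{12}$$

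In the last line we added and subtracted $(r_ix_i/n)g_i(x)$.

All off-diagonal coefficients in (12) are nonnegative. The values of $g$ on the level $s=n+1$ are nonnegative because $f\le1$. Initially $g_i(x)=1/(n+1)$. By Lemma 9, $g\ge0$ at all times.

*Step 3: comparison.* Define

$$\nu_i(x)=\frac{r_i\,g_i(x)}{\prod_{l\ne i}\hat x_l}.$$

Multiply (12) by $r_i/\prod_{l\ne i}\hat x_l$. For $j\neq i$, this multiplication turns

- $g_i(x+e_j)$ into $\dfrac{x_j+1}{\hat x_j}\,\nu_i(x+e_j)$,
- $g_i(x-e_j)$ into $\dfrac{x_j-1}{x_j}\,\nu_i(x-e_j)$ if $x_j\ge2$,
- $g_j(y)$ into $\dfrac{r_ix_i}{r_j\hat x_j}\,\nu_j(y)$ for $y\in\{x,x+e_j\}$.

It turns $g_i(x)$ and $g_i(x\pm e_i)$ into $\nu_i(x)$ and $\nu_i(x\pm e_i)$. Note also that $b_j(x-e_i)=b_j(x-e_j)$.

With these substitutions, each line of (12) becomes the corresponding line of (11) for $\nu$, with two exceptions. First, there are additional terms from the level $s=n+1$ and from the indices $j$ with $x_j=1$ in the third line. They are nonnegative. Second, $D(x-e_i)$ is replaced by $\sum_j\alpha_j(x-e_i)$, which is at most $D(x-e_i)+k/M$. Hence

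$$\dot\nu\ge\mathcal A\nu-\frac{\nu}{\log n}.$$

Initially $\nu_i(x)\ge\gamma n^{-k}/2$ and $\mu_i(x)\le An^{-k}$. Lemma 9 gives $\mu\le(2A/\gamma)\,e^{t/\log n}\,\nu$ at all times.

*Step 4: telescoping.* Fix $i$ and all coordinates other than $x_i$. The sum of $g_i(x)$ over $x_i$ is a difference of two values of $f$, so it is at most 1. Therefore

$$\sum_{i,x}\nu_i(x)\le k\Big(M+\sum_{a=1}^n\frac1a\Big)^{k-1}\le k(2M)^{k-1}\le\frac{(2M)^k}2.$$

Since $\mathbb E|Z(t)|=\sum_{i,x}\mu_i(t,x)$, the lemma follows. ∎

Next we show that the weight grows while the configuration is contested. Let $\theta=\gamma^2\varepsilon/8$.

**Lemma 7.** *Suppose $k\le8\sqrt{n/\gamma}$ and $\Pr[X(0)=x]\le An^{-k}$ for every $x$. Then, for every integer $t\ge0$,*

$$\Pr[\tau>t]\le\frac{2A}{\gamma\varepsilon}\,(2k\log n)^k\,e^{-\theta t/2}+t\,e^{-\Omega(L)}.$$

*Proof.* Write $\chi_i=\chi(x_i)$ and $N=\sum_i\chi_iZ_i$, so that $N\le|Z|$. The discounted opinions have little support:

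$$\sum_i\frac{x_i(1-\chi_i)}n\le\frac{kL^2}n=o(1).\tag{13}$$

*Drift.* By (8) and (13), the derivative of $N$ between jumps is at least

$$\sum_j\chi_j(d_j+d_j^*-\rho)Z_j+(\rho-o(1))|Z|.$$

Adoptions cannot decrease $N$. By (7) and (9), a $(j,l)$-conflict changes $N$ by at least

$$-\Big(\chi_j+\frac1{\log L}\Big)\frac{Z_j}{x_j}-\chi_l\frac{Z_l}{x_l}+\gamma\chi_j\chi_l\frac{Z_j}{x_j}.$$

We multiply by the rate $q_{jl}x_jx_l/n$ and sum over $j$ and $l$. By (13), conflicts contribute at least

$$-\sum_j\chi_j(d_j+d_j^*)Z_j+\gamma\sum_j\chi_jd_jZ_j-o(1)|Z|.$$

The terms with $d_j+d_j^*$ cancel. By (6), the drift of $N$ before time $\tau$ is at least

$$\sum_jZ_j\big((1-\chi_j)\rho+\gamma\chi_jd_j-o(1)\big)\ge(\gamma^2\varepsilon-o(1))|Z|\ge4\theta|Z|.\tag{14}$$

*Fluctuations.* By (7), a transition changes $N$ by at most $3\sum_i Z_i/\max\{x_i,L\}$ in absolute value. Here the sum runs over the one or two opinions involved. Opinion $i$ is involved in transitions at rate at most $3x_i$. So the martingale part of $N$ has jumps $O(|Z|/L)$, and its predictable quadratic variation grows at rate $O(|Z|^2/L)$.

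*Growth.* Let $\ell$ be an integer, and condition on a history up to time $\ell$ with $N(\ell)\ge\theta|Z(\ell)|>0$. By (10), $|Z|\le e^2N(\ell)/\theta$ on $[\ell,\ell+1]$. By Lemma 8, with probability $1-e^{-\Omega(L)}$ the martingale part stays within $\theta N(\ell)$ of its value at time $\ell$ throughout this interval.

Suppose this happens and $\tau>\ell+1$. Then $|Z|\ge N\ge N(\ell)/2$ on the interval. Hence $I=\int_\ell^{\ell+1}|Z|$ is at least $N(\ell)/2$, and (14) gives

$$N(\ell+1)\ge N(\ell)+4\theta I-\theta N(\ell)\ge N(\ell)+2\theta I.$$

It follows that $N(\ell+1)\ge(1+\theta)N(\ell)$. By (10), it also follows that

$$N(\ell+1)\ge\theta(|Z(\ell)|+2I)\ge\theta|Z(\ell+1)|,$$

so we can repeat the argument on the next interval.

If $\tau>0$, then $|Z(0)|\ge\varepsilon$, and (13) gives $N(0)\ge|Z(0)|/2$. This starts the induction. Outside an event of probability $te^{-\Omega(L)}$, the event $\tau>t$ therefore implies $|Z(t)|\ge(\varepsilon/2)(1+\theta)^t$. The lemma follows from Markov's inequality and Lemma 6, because $e^{1/\log n}/(1+\theta)\le e^{-\theta/2}$. ∎

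*Proof of Theorem 1.* If $k>8\sqrt{n/\gamma}$, we first apply Lemma 5. After discarding opinions without support, we may assume that there are $k'\le\min\{k,8\sqrt{n/\gamma}\}$ opinions, with $k'\ge2$.

By Lemma 10, w.h.p. $s$ reaches $3\delta n$ within time $O(\log n)$ and then stays at least $2\delta n$ for time $n$. We restart the clock when $s\ge3\delta n$ first holds, and apply Lemma 7 with $A=n^{k'}$. Since $A(2k'\log n)^{k'}\le n^{2k'}$, w.h.p. $\tau=O(k'\log n)$, which is less than $n$.

At time $\tau$ the conditions of Lemma 4 hold. Consensus follows w.h.p. after further time $O(\log n)$. The total time is $O(\min\{k,\sqrt n\}\log n)$, and w.h.p. the number of interactions is at most $2n$ times this bound. ∎

## 6 Proofs of Theorems 2 and 3

In this section $k$ and the parameters are fixed. We first collect three facts about (2).

First, if $\sigma\le3\delta$, then $\dot\sigma\ge\gamma\sigma(1-\sigma)-\sigma^2\ge\gamma\sigma/2$. Hence

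$$\sigma(t)\ge\min\{3\delta,\ \sigma(0)e^{\gamma t/2}\}.\tag{15}$$

Second, the set $U_i=\{\xi\in\Delta:\sigma>5\delta/2,\ \sigma-\xi_i<3\varepsilon/2\}$ is contained in $\mathcal B_i$. To see this, start in $U_i$ and let $\psi=(\sigma-\xi_i)\xi_i^{-\lambda}$. Initially $\psi\le\eta/2$. By (15) and the calculation in (3), $\dot\psi\le-\gamma\delta\psi/4$ as long as $\psi\le\eta$. So $\sigma-\xi_i\to0$, and then (2) and (15) give $\xi_i\to1$.

Third, the process follows (2) for logarithmic time, by the standard argument of Kurtz [14]. The drift of $X/n$ is the right-hand side of (2). Let $\Lambda\ge1$ be a Lipschitz constant for it in the $\ell_1$-norm, and let $t_1=\lfloor\log n/(5\Lambda)\rfloor$. By Lemma 8, w.h.p. the martingale part of each coordinate is at most $n^{-2/5}$ in absolute value up to time $t_1$. If $\xi(0)=X(0)/n$, Gronwall's inequality gives, w.h.p.,

$$\sup_{t\le t_1}\|X(t)/n-\xi(t)\|_1\le kn^{-1/5}.\tag{16}$$

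*Proof of Theorem 2.* Call a configuration $x$ *settled* if the solution from $x/n$ enters some $U_i$ by time $t_1$. In that case $x/n\in\mathcal B_i$, and Opinion $i$ wins w.h.p. by (16) and Lemma 4.

*Statement 1.* The set $U_i$ is an open neighborhood of $e_i$ in $\Delta$. Thus $\mathcal B_i$ consists of the points whose solution enters $U_i$, and it is open. If $x/n$ converges to a point of $\mathcal B_i$, then for large $n$ the solution from $x/n$ enters $U_i$ in bounded time. So $x$ is settled, with winner $i$.

*Statement 2.* Let $X(0)$ be a uniformly random configuration, and let $t_0=\lfloor\theta t_1/(8(k+1))\rfloor$. The probability that $\sigma(0)<3\delta e^{-\gamma t_0/2}$ is $n^{-\Omega(1)}$.

Consider any other initial configuration that is not settled. By (15), $\sigma\ge3\delta$ on $[t_0,t_1]$. Hence $\sigma-\max_i\xi_i\ge3\varepsilon/2$ on this interval. By (16), w.h.p. $X(t)$ is contested throughout $[t_0,t_1]$. It therefore suffices to show that, for uniform $X(0)$, this last event has probability $n^{-\Omega(1)}$.

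The rates of the transitions into a state sum to at most $B+D+k+1$, and the rates out of it sum to $B+D$. There are at least $n^k/k!$ configurations. By Lemma 9,

$$\Pr[X(t_0)=x]\le k!\,e^{(k+1)t_0}\,n^{-k}\qquad\text{for every }x.$$

We apply Lemma 7 from time $t_0$, with $A=k!\,e^{\theta t_1/8}$ and $t=t_1-t_0\ge t_1/2$. The resulting bound is $O\big((\log n)^ke^{-\theta t_1/8}\big)=n^{-\Omega(1)}$.

*Statement 3.* If all $r_i$ are equal, then $y=\xi/\sigma$ satisfies $\dot y_i=\sigma y_i(y^{\mathsf T}Qy-(Qy)_i)$. By (15), $\sigma$ is bounded away from zero. So, up to a time change of $[0,\infty)$ onto itself, $y$ solves the replicator equation

$$\dot y_i=y_i\big(y^{\mathsf T}Qy-(Qy)_i\big).\tag{17}$$

If $y\to e_i$, then $\xi$ enters $U_i$ by (15). Conversely, $\xi\to e_i$ implies $y\to e_i$. ∎

Equation (17) can contain any replicator equation. After an affine change of the payoffs, which only rescales time, any payoff matrix has the form $-C$ with entries $C_{ij}\in[1/4,1/2]$. Represent each strategy $i$ by two twin opinions. Let $q=2C_{ii}$ between the twins, and let $q=C_{ij}$ for a twin of $i$ meeting a twin of $j\neq i$. On the invariant set where twins have equal support, (17) is the replicator equation with payoff matrix $-C$. These parameters are $1/4$-regular, so Theorem 1 applies even to configurations in that set.

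*Proof of Theorem 3.* Here $(Qy)_i=y_{i+1}+y_{i-1}/2$, with indices modulo 3. All row and column sums of $Q$ are equal. So $y^*=(1/3,1/3,1/3)$ is an equilibrium of (17), and the linearization at $y^*$ is $-Q/3$ on the plane of vectors with sum zero. Its eigenvalues are $1/4\pm\mathrm i\sqrt3/12$.

In suitable linear coordinates centered at $y^*$, the polar radius $R$ and angle $\omega$ therefore satisfy

$$\dot R=R\big(\tfrac14+O(R)\big),\qquad\dot\omega=\tfrac{\sqrt3}{12}+O(R).$$

So the backward orbit of every point $y\ne y^*$ near $y^*$ converges to $y^*$ and crosses each ray from $y^*$ infinitely often.

Every nonempty open subset of $\Delta$ contains $x/n$ for a constant fraction of the configurations $x$. By Statements 2 and 3 of Theorem 2, the union of the basins is thus dense in the face $\sigma=1$. The cyclic shift of the coordinates fixes $y^*$ and permutes the basins cyclically. Hence each basin contains points of this face arbitrarily close to $y^*$.

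The backward orbit of such a point under (17) lies in the same basin. So each basin meets the ray $\{y^*+z(2,-1,-1):z>0\}$ at arbitrarily small values of $z$. We can now choose $z_1,z_2,\dots$ one after another. ∎

## 7 Conclusion

Fast convergence of the USD does not depend on symmetry between the opinions. If stubbornness is bounded away from 1 and adoption probabilities are bounded away from 0, then $O(\min\{k,\sqrt n\}\cdot n\log n)$ interactions suffice. For a fixed process of this kind, the winner is predetermined from almost every configuration, although it can depend on the configuration in a complicated way.

**Open questions.** For $k\ge n^{1/2-o(1)}$ we have not shown that the logarithmic factor in Theorem 1 is necessary. We have also not optimized the dependence on $\gamma$ or the exponent in Statement 2 of Theorem 2. For unequal adoption probabilities, we identify the threshold as a basin boundary but give no closed formula, even for two opinions. Finally, Lemma 6 uses that agents change one at a time. It would be interesting to find a counterpart for the gossip model.

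## A Auxiliary Results

**Lemma 8** (Freedman's inequality in continuous time, see [11])**.** *Let $W$ be a martingale with $W(0)=0$ and jumps of absolute value at most $J$. Suppose its predictable quadratic variation at time $t$ is at most $V$. Then, for $a>0$,*

$$\Pr\Big[\sup_{t'\le t}|W(t')|\ge a\Big]\le2\exp\Big(-\frac{a^2}{2(V+Ja)}\Big).$$

Our martingales are compensated sums of jumps. Their predictable quadratic variation grows at rate $\sum(\text{rate})\cdot(\text{jump})^2$, summed over the possible transitions.

**Lemma 9.** *Let $C$ be a finite square matrix with nonnegative off-diagonal entries. If $\dot w\ge Cw$ and $w(0)\ge0$ coordinatewise, then $w(t)\ge0$ for all $t\ge0$.*

*Proof.* For large $a$, the matrix $C+aI$ has nonnegative entries. Hence so does $e^{tC}=e^{-at}e^{t(C+aI)}$. The claim follows from $w(t)=e^{tC}w(0)+\int_0^te^{(t-t')C}(\dot w-Cw)(t')\,dt'$. ∎

## B Further Results

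### B.1 Bounding the number of undecided agents

**Lemma 10.** *From every configuration, w.h.p. $s\ge3\delta n$ holds at some time $O(\log n)$. If $s(0)\ge2\delta n$, then w.h.p. $s(t)\ge\min\{s(0),3\delta n\}-\delta n$ for all $t\le n$.*

*Proof.* Suppose $s\le3\delta n=\gamma n/4$. Then $B\ge3\gamma s/4$ and $D\le s(s-1)/n\le\gamma(s-1)/4$. Hence

$$\mathcal L\frac1s=-\frac B{s(s+1)}+\frac D{s(s-1)}\le-\frac{\gamma}{8s},$$

where the term with $D$ is absent for $s=1$. Since $1/n\le1/s\le1$, the probability that $s<3\delta n$ until time $t$ is at most $ne^{-\gamma t/8}$. This proves the first claim.

For the second claim, note that $\mathcal L2^{-s}=2^{-s}(D-B/2)$. This is nonpositive for $s\le3\delta n$ and at most $n2^{-3\delta n}$ otherwise. Let $h=\min\{s(0),3\delta n\}$. Stop the process at time $n$ or when $s<h-\delta n$, whichever comes first. The expected value of $2^{-s}$ at that time is at most $(1+n^2)2^{-h}$. So $s$ falls below $h-\delta n$ with probability at most $(1+n^2)2^{-\delta n}$. ∎

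### B.2 A matching lower bound

The following bound is due to El-Hayek et al. [9] for the variant in which both agents update. For completeness we give a proof for our model, along similar lines.

**Proposition 11.** *Let $\zeta>0$ be a constant and $2\le k\le n^{1/2-\zeta}$. Let all $p_{ij}=0$ and all $r_i=1$. Suppose that initially $u=0$ and the supports differ by at most one. Then w.h.p. $T\ge(\zeta/18)\,kn\log n$.*

*Proof.* Let $y=X/s$ and $h=\max_i|y_i-1/k|$, so that $h(0)\le1/n$. Stop the process when $h\ge1/k$ or $s<2\delta n$, and at the latest at time $t^*=(\zeta/9)k\log n$. By Lemma 10, w.h.p. the condition $s<2\delta n$ does not occur.

Adoptions contribute no drift to $y_i$. Opinion $j$ loses an agent at rate $s^2y_j(1-y_j)/n$, which changes $y_i$ by $(y_i-\mathbf 1\{i=j\})/(s-1)$. So the drift of $y_i$ is

$$\frac{s^2}{n(s-1)}\,y_i\Big(y_i-\sum_jy_j^2\Big).$$

The sum $\sum_jy_j^2$ is a weighted average of the $y_j$, so it differs from $y_i$ by at most $2h$. Before stopping, the drift is therefore at most $8h/k$ in absolute value.

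The martingale part of $y_i$ has jumps $O(1/n)$, and its predictable quadratic variation grows at rate $O(1/(kn))$. By Lemma 8, w.h.p. all $k$ martingales stay below $n^{-1/2}\log^2n$ in absolute value. Up to and including the stopping time, Gronwall's inequality gives

$$h\le2n^{-1/2}\log^2n\cdot e^{8t^*/k}=2n^{-1/2+8\zeta/9}\log^2n<1/k.$$

So w.h.p. all opinions survive until time $t^*$. By then, w.h.p. at least $nt^*/2$ interactions have occurred. ∎
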